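\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Training Needs Twice the Bits of the Model:\\ The Optimal Trade-off Between Precision and Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large models are trained at a higher precision than they are stored, and many methods try to close this gap by quantizing weights and optimizer state. We determine how far any such method can go. Consider smooth strongly convex losses, and a target accuracy at which the answer takes $b_0$ bits per weight and full-precision training takes $T_0$ stochastic gradients. We prove that training with $T>T_0$ gradients takes
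\[
b_0+\frac{T_0}{2T}\log_2T
\]
bits of state per weight, up to lower-order terms. The lower bound holds for every algorithm and every encoding of its state. In the usual high-accuracy limit, training without loss of data efficiency therefore needs twice the bits of the trained model. The bound is attained by quantized SGD with a gradient accumulator on a random $T_0/T$ fraction of the coordinates. For smooth non-convex losses we determine the corresponding trade-off up to constant factors. Our main tool is a sharp bound on the Fisher information of a streaming computation: every $\frac12\log_2T$ bits of state retain at most one coordinate's worth of the information in $T$ samples.
\end{abstract}

\section{Introduction}

The memory taken by weights and optimizer state limits the size of the models that can be trained. It is the reason why fully-sharded data-parallel training splits this state across machines. A trained model tolerates coarse quantization, but a model in training does not, because single updates are small enough to be lost in rounding. The standard remedy is to keep high-precision \emph{master weights}~\cite{mixed}.

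Markov, Vladu, Guo and Alistarh~\cite{qsdp}, in their work on quantized sharded training, analyze a variant of SGD that keeps only quantized weights. To compete with the best point of a given grid, they run it on a grid that is finer by a factor of order $\kappa^2/\eta$, where $\kappa$ is the condition number and $\eta$ is the normalized step size. In a long run of $T$ noisy steps, this costs roughly $\log_2T$ additional bits per weight. Other methods move the extra precision elsewhere, for example into a momentum buffer~\cite{eco}.

These results leave a basic question open. \emph{Is the extra precision needed for training itself, or only for the algorithms that have been tried?} An algorithm could use vector quantization, random rotations, learned codebooks, error feedback, or a state that does not resemble a weight vector at all. An analysis of a particular rounding scheme cannot rule these out.

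\paragraph{Contribution.}
We answer this question for all algorithms, by counting only the bits that survive from one stochastic gradient to the next.

For smooth strongly convex losses we find the optimal trade-off between precision and data, including its leading constant (Theorem~\ref{thm:main}). Full data efficiency requires $\frac12\log_2T$ bits per weight \emph{in addition to} the bits of the answer. An algorithm with only a fraction $p$ of these additional bits needs $1/p$ times as much data. A simple method achieves this: it gives all the additional bits to a fraction $p$ of the coordinates, and changes that set over time.

For smooth non-convex losses, we show that $b$ bits per weight multiply the classical $\varepsilon^{-4}$ complexity by a factor of order $\max\{1,\log(\sigma/\varepsilon)/b\}$, where $\sigma$ is the noise level (Theorem~\ref{thm:nc}). The matching upper bound holds once $b$ is twice what is needed to store an iterate.

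Both lower bounds follow from one inequality for finite-state processes (Theorem~\ref{thm:info}), which acts as a Cram\'er--Rao bound under a memory constraint.

\section{Related Work}

SGD with rounded weights has been analyzed in many forms, e.g.~\cite{gupta,li,lidesa,qsdp,eco}. The negative results in this literature concern specific update rules. Lower bounds for all algorithms are known when the \emph{gradients} are compressed~\cite{acharya,kim}, but there the optimizer's memory is unrestricted. Training a changing subset of the coordinates is an established way to save memory~\cite{badam,lisa}. Our algorithm combines this idea with stochastic rounding and growing batches. Its ingredients are standard, and what is new is its optimality.

Our model is the stochastic version of that of Woodworth and Srebro~\cite{ws}, who note that the memory must at least hold the answer. Stronger memory lower bounds are known for algorithms that seek to beat the rate of gradient descent~\cite{ssv,mssv,blanchard,mns}. We work in the regime where SGD already has the optimal rate, to which those bounds do not apply.

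The closest work technically is on the coin problem. Braverman, Garg and Woodruff~\cite{bgw} show that computing the majority of $T$ random bits with large advantage takes $\Omega(\log T)$ bits, and extend this to many copies; see also~\cite{bgz}. We take from them the idea of tracking, at every time scale, how much of the variance of a sum the state explains. Their bounds hold at a fixed accuracy and up to a constant factor. Our trade-off requires the exact coefficient of $\log T$, and a bound that stays linear in the explained variance when that is a vanishing fraction of the total. We obtain both from a new inequality for time scales at which little information is lost (Lemma~\ref{lem:step}). Barnes, Han and \"Ozg\"ur~\cite{bho} bound the Fisher information of a single message by a multiple of its length. Theorem~\ref{thm:info} shows that computing the message in a stream costs a further factor $\ln T$.

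A doubling of bits also appears when a \emph{time-invariant} automaton estimates the bias of one coin~\cite{lr,jt}. That phenomenon comes from the absence of a clock and persists with unlimited data. Our algorithms have a clock, and the additional bits disappear as the data grows.

For non-convex losses we use the chain method of Carmon et al.~\cite{carmon} and Arjevani et al.~\cite{arjevani}. The oracle of~\cite{arjevani} reveals each link of the chain all at once with small probability, so it does not force accumulation. We need a different chain, in which each link must be averaged out of Gaussian noise.

\section{Background and Motivation}

\subsection{SGD with Quantized Weights}

Let $\Q_\delta$ round each coordinate independently to one of its two neighbors in $\delta\mathbb Z$, without bias. It fixes coordinates on the grid, and adds variance at most $\delta^2/4$ to each of the others. Quantized SGD is the iteration
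\[
x_{t+1}=\Q_\delta\bigl(x_t-\eta_t\,g(x_t)\bigr).
\]
A heuristic calculation shows where its additional bits come from. If the final error is $\varepsilon$, the last of $T$ updates have length about $\varepsilon/\sqrt T$. The rounding noise stays below the gradient noise only if the grid resolves this length. Such a grid is $\sqrt T$ times finer than the answer requires, which costs $\frac12\log_2T$ bits per weight. Accumulating many gradients before each update allows a coarser grid, but then the accumulator needs these bits.

\subsection{Algorithms with Bounded State}

\begin{defn}
An algorithm in dimension $n$ with $T$ steps and \emph{$b$ bits per weight} consists of a set $\mathcal S$ of at most $2^{bn}$ states, an initial state $s_0$, and measurable maps $\dec_t:\mathcal S\to\R^n$ and $\enc_t:\mathcal S\times\R^n\to\mathcal S$. At step $t$ it queries $x_t=\dec_{t-1}(s_{t-1})$, receives a stochastic gradient $g(x_t)$, and sets $s_t=\enc_t(s_{t-1},g(x_t))$. Its output is $\hat x=\dec_T(s_T)$. The initial state and the maps may depend on a random seed.
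\end{defn}

The state includes weights, momenta, accumulators and error buffers, summed over all machines. The step counter, the seed and all computation within a step are free. In particular, the current gradient is available exactly. One step may stand for a whole mini-batch computed in parallel.

\section{The Optimal Precision of Training}

\subsection{Background and Assumptions}

Norms of vectors are Euclidean, and norms of matrices are operator norms. Each call at $x$ returns a fresh sample $g(x)$ from a distribution with
\[
\E\,g(x)=\nabla f(x),\qquad \E\|g(x)-\nabla f(x)\|^2\le\sigma^2 .
\]
The loss $f:\R^n\to\R$ is $\beta$-smooth, meaning that $\nabla f$ is $\beta$-Lipschitz. An algorithm must succeed for every admissible loss and oracle. We consider two problems.
\begin{enumerate}
\item \emph{Strongly convex training.} The loss is $\alpha$-strongly convex, and its minimizer $x^\star$ lies in the cube $\mathcal X=[-R/\sqrt n,R/\sqrt n]^n$. The goal is $\E\|\hat x-x^\star\|^2\le\varepsilon^2$. We write
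\[
\kappa=\frac\beta\alpha,\qquad b_0=\log_2\frac R\varepsilon,\qquad T_0=\frac{\sigma^2}{\alpha^2\varepsilon^2}.
\]
Describing a point of $\mathcal X$ to accuracy $\varepsilon$ takes $b_0\pm O(1)$ bits per weight. Let $b^\star(T)$ be the infimum of the $b$ for which the goal can be met in $T$ steps.
\item \emph{Non-convex training.} The loss satisfies $f(0)-\inf f\le\Delta$. The goal is $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$. We write $K=\beta\Delta/\varepsilon^2$ and $\tau=\sigma^2/\varepsilon^2$. With unlimited memory and in high dimension, the complexity is $\Theta(K\tau)$ for $\tau\ge1$~\cite{gl,arjevani}.
\end{enumerate}

\subsection{Main Theoretical Results}

\begin{thm}\label{thm:main}
For every $\kappa>1$ and $\zeta\in(0,1/2)$ there is a constant $C$ with the following property. Suppose that $R\ge C\varepsilon$, $T_0\ge C\ln(R/\varepsilon)$ and $T\le2^n$. If $T<(1-\zeta)T_0$, then strongly convex training is impossible. If $T\ge(1+\zeta)T_0$, then
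\[
b_0+(1-\zeta)\frac{T_0}{2T}\log_2T-C\;\le\;b^\star(T)\;\le\;b_0+(1+\zeta)\frac{T_0}{2T}\log_2T+C .
\]
The lower bound also holds for the intermediate values of $T$.
\end{thm}

\paragraph{Discussion.}
The constant $C$ does not depend on the dimension, the noise or the accuracy. The theorem says that data and spare bits $b-b_0$ can be exchanged in inverse proportion, until the spare bits reach $\frac12\log_2T$. For instance, if $R/\varepsilon$ is a large constant, the model needs $O(1)$ bits per weight, but training it at the full-precision rate needs about $\frac12\log_2T$.

Strongly convex functions satisfy the Polyak--\L ojasiewicz condition and $f(x)-f(x^\star)\ge\frac\alpha2\|x-x^\star\|^2$. So the lower bound applies under the assumptions of~\cite{qsdp}, to any algorithm with expected excess loss at most $\alpha\varepsilon^2/2$.

When the problem parameters are fixed and $\varepsilon\to0$, we have $\frac12\log_2T_0=b_0+O(1)$. This gives the statement in the title.

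\begin{cor}[Twice the bits]
Fix $\alpha<\beta$, $\sigma$, $R$ and $\lambda>1$. As $\varepsilon\to0$ with $n\ge\log^2(1/\varepsilon)$,
\[
b^\star\bigl(\lceil\lambda T_0\rceil\bigr)=\Bigl(1+\frac1\lambda+o(1)\Bigr)\,b_0 .
\]
\end{cor}

Thus approaching full data efficiency takes $2b_0$ bits per weight. Twice the data brings this down to $1.5\,b_0$, and no further. The same exchange governs non-convex training.

\begin{thm}[Non-convex losses]\label{thm:nc}
There are absolute constants $c,C>0$ such that the following holds for $K,\tau\ge C$, $n\ge(K\tau)^C$ and $b\ge1$. Non-convex training with $b$ bits per weight needs at least
\[
c\,K\tau\cdot\max\Bigl\{1,\frac{\log_2\tau}{b}\Bigr\}
\]
steps. If $b\ge2\log_2K$, then $CK\tau\max\{1,(\log_2\tau)/b\}$ steps suffice.
\end{thm}

\subsection{Analysis Overview}

Suppose a state $s_T$ is computed from samples $\mu+Z_1,\dots,\mu+Z_T$, with $Z_t$ standard Gaussian. The trace of its Fisher information about $\mu$ is $\E\|\E[\sum_tZ_t\mid s_T]\|^2$. The following theorem bounds this quantity in every dimension.

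\begin{thm}[Information in a bounded state]\label{thm:info}
Let $T\ge2$, let $\omega_1,\dots,\omega_T$ be independent, and let $s_0$ be fixed. Suppose that $s_t$ and $X_t\in\R^n$ are functions of $(t,s_{t-1},\omega_t)$, that each $s_t$ takes at most $e^H$ values, and that
\[
\E\bigl[e^{\ip{\xi}{X_t}}\mid s_{t-1}\bigr]\le e^{\|\xi\|^2/2}\qquad\text{for all }\xi\in\R^n .
\]
Then, for an absolute constant $C$,
\[
\E\Bigl\|\E\Bigl[\sum_{t=1}^TX_t\Bigm|s_T\Bigr]\Bigr\|^2\le\Bigl(2+\frac{C}{(\ln T)^{1/5}}\Bigr)\frac{TH}{\ln T}.
\]
\end{thm}

The constant $2$ is optimal. A counter for random signs, restricted to the range $\pm\sqrt T\ln T$, has $H=(\frac12+o(1))\ln T$ and makes the left side $(1-o(1))T$.

To prove the theorem, we look at windows of length $\ell$. Let $\nu(\ell)$ be the variance per step that the two end states of a window explain. This rate can only fall when windows are merged, so it is nearly constant across most scales. At such scales the explained part of the sum is nearly additive, like the content of a counter. We show that the entropy of the last state given the first must then grow as it does for a counter, by $\frac12\nu(\ell)$ per unit of $\ln\ell$. Summing over scales gives $H\gtrsim\frac12\nu\ln T$.

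It remains to see why these bits come on top of the $b_0$ bits of the answer. We use losses whose gradients depend on the fine position of the minimizer only within distance $O(\varepsilon)$ of it. The cube contains $2^{n(b_0-O(1))}$ disjoint balls of this radius, so some ball is queried by only about $2^{n(b-b_0+O(1))}$ states. If the minimizer lies in that ball, all the averaging has to be done with those states.

\section{An Optimal Algorithm}\label{sec:alg}

The weights always stay on a coarse grid. Only an accumulator for $k$ coordinates has additional precision. Let $p=k/n$ and $\theta\in(0,1/4]$. The following procedure estimates $\nabla f(x)$ in $m$ steps.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
$\textsc{Accumulate}(x,m)$
\begin{enumerate}
\item Draw a uniformly random set $A$ of $k$ coordinates. Set $y=0\in\R^A$ and $\rho_0=\sigma\sqrt{p/m}$.
\item Repeat $m$ times:
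\begin{enumerate}
\item Draw $g(x)$ and set $z=y+g_A(x)/m$.
\item Let $\rho=2^e\rho_0$, where $e\ge0$ is the least integer for which $\rho\ge\|z\|$.
\item Set $y=\Q_{\theta\rho/\sqrt{km}}(z)$.
\end{enumerate}
\item Return $\hat g=y/p$, extended by zero outside $A$.
\end{enumerate}
\end{minipage}}
\end{center}

The accumulator is a block floating-point vector, with one exponent $e$ and about $\frac12\log_2m$ bits per active coordinate. Training starts at $x_0=0$ and repeats
\begin{equation}\label{eq:iter}
x_j=\Q_\delta\Bigl(\mathrm{clip}\bigl(x_{j-1}-\eta\,\textsc{Accumulate}(x_{j-1},m_j)\bigr)\Bigr),\qquad j=1,\dots,J.
\end{equation}
In the strongly convex case, $\mathrm{clip}$ is the projection onto $\mathcal X$, we take $p\approx T_0/T$, and the batch sizes $m_j$ grow geometrically. In the non-convex case there is no clipping and the batch size is constant. Appendix~\ref{app:upper} gives the parameters. In a sharded system, this method transmits only coarse weights and $k$ coordinates of each gradient.

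\section{Conclusion}

The gap between the precision of training and the precision of the trained model cannot be closed by a better encoding. It can be traded for data, and a rotating high-precision accumulator does so at the optimal rate.

These are worst-case and asymptotic statements, and they have limits. Theorem~\ref{thm:main} does not determine the dependence on $\kappa$, which enters our upper bound as $O(\log\kappa)$ bits per weight. Its hard losses are not quadratic; for quadratics we obtain the term $\frac{T_0}{2T}\log_2T$ alone, without $b_0$ added to it. Theorem~\ref{thm:nc} has no matching upper bound for $b<2\log_2K$. Finally, our oracle draws fresh noise at each call, and we do not know whether replaying chosen samples can save bits.

\appendix
\section{Proofs}

\subsection{Overview}

Appendix~\ref{app:info} proves Theorem~\ref{thm:info}, and Appendix~\ref{app:lower} derives the lower bound of Theorem~\ref{thm:main}. Appendix~\ref{app:upper} proves both upper bounds. Appendix~\ref{app:nc} proves the lower bound of Theorem~\ref{thm:nc}.

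Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. The unit ball of $\R^k$ has volume at most $(5/\sqrt k)^k$. Hence, for $r\ge1$, at most $(8r)^k$ integer points have norm at most $r\sqrt k$. We also use the following standard fact.

\begin{lem}\label{lem:dv}
Let $U,W$ take finitely many values, and suppose $\E[e^{\ip{\xi}{S}}\mid U]\le e^{\ell\|\xi\|^2/2}$ for all $\xi$. Then $\E\|\E[S\mid U,W]\|^2\le2\ell\,\mathsf I(S;W\mid U)$.
\end{lem}

\begin{proof}
Fix the values of $U$ and $W$, and let $\mu$ be the conditional mean of $S$. By the Donsker--Varadhan inequality, the relative entropy of the law of $S$ given $(U,W)$ with respect to its law given $U$ is at least $\ip{\xi}{\mu}-\ell\|\xi\|^2/2$. Take $\xi=\mu/\ell$ and average.
\end{proof}

\subsection{The Information in a Bounded State}\label{app:info}

Extend the process to all $t\in\mathbb Z$ by concatenating independent copies of $(X_t,s_t)_{t=1}^T$. The first step of each copy ignores the preceding state. The extended process has period $T$ in distribution. Given $s_t$, its past and future are independent. For $i\le k$ define
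\[
S_{ik}=\sum_{i<t\le k}X_t,\qquad Y_{ik}=\E[S_{ik}\mid s_i,s_k],\qquad V_{ik}=\E\|Y_{ik}\|^2 .
\]
Since $s_0$ is independent of the copy that follows it, the quantity to be bounded is $V_{0T}$. Iterating the hypothesis gives $\E[e^{\ip{\xi}{S_{ik}}}\mid s_i]\le e^{(k-i)\|\xi\|^2/2}$. In particular $\E[S_{ik}\mid s_i]=0$, and by Lemma~\ref{lem:dv},
\begin{equation}\label{eq:trivial}
V_{ik}\le2(k-i)H .
\end{equation}

\begin{lem}\label{lem:step}
Let $i<j<k$, $d=j-i$, $\ell=k-i$ and $\theta>0$. Then $D=V_{ij}+V_{jk}-V_{ik}$ is nonnegative, and
\[
\mathsf H(s_k\mid s_i)-\mathsf H(s_k\mid s_j)\;\ge\;\frac{(1-\theta)V_{ij}}{\ell}-\frac{d\,V_{ik}}{2\ell^2}-\frac{D}{4\theta\ell}.
\]
\end{lem}

\begin{proof}
By conditional independence given $s_j$,
\[
\E[S_{ij}\mid s_i,s_j,s_k]=Y_{ij},\qquad \E[S_{jk}\mid s_i,s_j,s_k]=Y_{jk},\qquad \E[Y_{jk}\mid s_i,s_j]=0 .
\]
So $Y_{ij}$ and $Y_{jk}$ are orthogonal in $L^2$, and $Y_{ik}=\E[Y_{ij}+Y_{jk}\mid s_i,s_k]$. By Pythagoras, $\E\|Y_{ij}+Y_{jk}-Y_{ik}\|^2=D$. Cauchy--Schwarz then gives
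\begin{equation}\label{eq:corr}
\E\ip{Y_{ij}}{Y_{ik}}\ge V_{ij}-\sqrt{V_{ij}D}\ge(1-\theta)V_{ij}-\frac{D}{4\theta}.
\end{equation}
Let $M=\E[S_{ij}\mid s_i,s_k]=\E[Y_{ij}\mid s_i,s_k]$. Conditioning also on $s_j$ shows that $\mathsf H(s_k\mid s_i,S_{ij})\ge\mathsf H(s_k\mid s_j)$. With Lemma~\ref{lem:dv}, this yields
\[
\mathsf H(s_k\mid s_i)-\mathsf H(s_k\mid s_j)\ge\mathsf I(S_{ij};s_k\mid s_i)\ge\frac{\E\|M\|^2}{2d}\ge\frac{\E\ip{M}{Y_{ik}}}{\ell}-\frac{d\,V_{ik}}{2\ell^2}.
\]
The last step expands $\E\|M-(d/\ell)Y_{ik}\|^2\ge0$. Finally $\E\ip{M}{Y_{ik}}=\E\ip{Y_{ij}}{Y_{ik}}$, and \eqref{eq:corr} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
By \eqref{eq:trivial} we may assume that $T$ is large and $H>0$. Average over a period:
\[
v(\ell)=\frac1T\sum_{i=0}^{T-1}V_{i,i+\ell},\qquad \nu(\ell)=\frac{v(\ell)}\ell,\qquad h(\ell)=\frac1T\sum_{i=0}^{T-1}\mathsf H(s_{i+\ell}\mid s_i).
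\]
The function $v$ is subadditive by Lemma~\ref{lem:step}. The function $h$ takes values in $[0,H]$, and is nondecreasing by the Markov property and periodicity.

Cut $[0,T]$ at the points of one residue class modulo $\ell$. Apply subadditivity of $V$, bound the two end pieces by \eqref{eq:trivial}, and average over the residue. This gives
\begin{equation}\label{eq:cut}
V_{0T}\le T\nu(\ell)+4\ell H\qquad(1\le\ell\le T).
\end{equation}

Let $B=\lceil(\ln T)^{1/5}\rceil$. Average Lemma~\ref{lem:step} over $i$, with $\theta=1/B$ and $\ell=qd$ for an integer $q\ge2$. Since $v(qd)\le q\,v(d)$,
\[
h(qd)-h((q-1)d)\ge\Bigl(\frac12-\frac1B\Bigr)\frac{\nu(d)}q-\frac{B\,D_q}{4qd},\qquad D_q=v(d)+v((q-1)d)-v(qd)\ge0 .
\]
We sum this over $B<q\le B^2$. The harmonic sum is at least $\ln B-1/B$, and $\sum_{q=2}^{B^2}D_q$ telescopes to $B^2d\,(\nu(d)-\nu(B^2d))$. Therefore
\begin{equation}\label{eq:scale}
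h(B^2d)-h(Bd)\ge\Bigl(\frac12-\frac1B\Bigr)\Bigl(\ln B-\frac1B\Bigr)\nu(d)-\frac{B^2}4\bigl(\nu(d)-\nu(B^2d)\bigr).
\end{equation}

Put $\nu_r=\nu(B^r)$. This sequence is nonincreasing, and $\nu_0\le2H$. Let $m$ be the largest integer with $B^m\le T/\ln^2T$. We claim that
\begin{equation}\label{eq:claim}
\nu_m\le\bigl(2+O(1/B)\bigr)H/\ln T .
\end{equation}
We may assume $\nu_m\ge H/\ln T$. Call $r\in\{0,\dots,m-2\}$ \emph{good} if $\nu_{r+2}\ge(1-B^{-3})\nu_r$. Since $\sum_r\ln(\nu_r/\nu_{r+2})\le2\ln(2\ln T)$, at most $2B^3\ln(2\ln T)$ indices are not good. For a good index, \eqref{eq:scale} gives
\[
h(B^{r+2})-h(B^{r+1})\ge\Bigl(\frac12-\frac2B\Bigr)\nu_m\ln B .
\]
The other increments of $h$ are nonnegative, so
\[
H\ge\bigl(m-1-2B^3\ln(2\ln T)\bigr)\Bigl(\frac12-\frac2B\Bigr)\nu_m\ln B\ge\Bigl(\frac12-O(1/B)\Bigr)\nu_m\ln T .
\]
This proves \eqref{eq:claim}. The theorem follows from \eqref{eq:cut} with $\ell=B^m$.
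\end{proof}

\subsection{The Lower Bound for Strongly Convex Losses}\label{app:lower}

Fix an algorithm that meets the goal. Let
\[
\theta=\min\{\zeta/5,(\kappa-1)/2\},\qquad a=(1+\theta)\alpha,\qquad\Lambda=\pi/\sqrt\theta .
\]

\paragraph{The losses.}
Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/10]$, equals $0$ on $[1,\infty)$, and satisfies $-1\le r\psi'(r)\le0$. It exists because $\ln10>1$. For $c\in\frac12\mathcal X$ and $\|h\|_\infty\le\Lambda\varepsilon/\sqrt n$, define
\[
f_{c,h}(x)=\frac a2\|x-c\|^2-a\,\psi\Bigl(\frac{\|x-c\|}\rho\Bigr)\ip{h}{x-c}.
\]
The Hessian of the second term has norm $O(a\|h\|/\rho)$, and $\|h\|\le\Lambda\varepsilon$. Take $\rho=C_1\varepsilon$, with $C_1=C_1(\theta)\ge10\Lambda$ large enough that this norm is at most $\theta\alpha$. Then $f_{c,h}$ is $\alpha$-strongly convex and $\beta$-smooth.

Write $r=\|x-c\|/\rho$, and let $e$ be the unit vector along $x-c$. Then
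\[
\nabla f_{c,h}(x)=a(x-c)-aA(x)h,\qquad A(x)=\psi(r)I+r\psi'(r)\,ee^\top .
\]
We have $\|A(x)\|\le1$ everywhere, $A(x)=I$ for $r\le1/10$, and $A(x)=0$ for $r\ge1$. So the minimizer is $c+h$, which lies in $\mathcal X$ when $R\ge2\Lambda\varepsilon$. The oracle is
\[
g(x_t)=a(x_t-c)-A(x_t)\Bigl(ah+\frac\sigma{\sqrt n}Z_t\Bigr),\qquad Z_t\sim N(0,I_n).
\]
It is unbiased and has variance at most $\sigma^2$. Outside the open ball of radius $\rho$ around $c$, it depends on neither $h$ nor $Z_t$.

\paragraph{Choosing the center.}
By comparing volumes, $\frac12\mathcal X$ contains $N\ge(R/10\rho)^n$ centers at pairwise distances at least $2\rho$. For each of them let
\[
\mathcal S_c=\{(t,s):0\le t\le T,\ \|\dec_t(s)-c\|<\rho\}.
\]
For every seed these sets are disjoint. So some center has $\E|\mathcal S_c|\le(T+1)2^{bn}/N$, where the expectation is over the seed. Fix this center. With probability at least $1-\theta$ the seed is \emph{typical}, meaning that
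\[
|\mathcal S_c|\le N':=\frac{(T+1)2^{bn}}{\theta N}.
\]

Fix a typical seed. Let $W_t$ be the first pair $(t',s_{t'})\in\mathcal S_c$ with $t'\ge t$, or $\bot$ if there is none. Steps that query outside the ball are deterministic and do not depend on $h$. Hence $W_t$ is a function of $(t,s_t)$, and $W_0$ is fixed. If $W_{t-1}$ has the form $(t-1,s)$, then $W_t$ is determined by $t$, $s$ and the sample $ah+\sigma Z_t/\sqrt n$. Otherwise $W_t=W_{t-1}$. So $(W_t)$ is a streaming computation on independent Gaussian samples. Its transitions do not otherwise involve $h$, and it has at most $e^H$ states, where $H=\ln(\lfloor N'\rfloor+1)$.

Define $\hat h=\hat x-c$ if $W_T\ne\bot$, and $\hat h=0$ otherwise. This is a function of $W_T$. Since $\rho\ge2\|h\|$, in both cases $\|\hat h-h\|\le\|\hat x-x^\star\|$.

\paragraph{From information to error.}
We use the van Trees argument~\cite{gill}. Let $w=\Lambda\varepsilon/\sqrt n$, and give the coordinates of $h$ independent densities $w^{-1}\cos^2(\pi t/2w)$ on $[-w,w]$. Each has Fisher information $\pi^2/w^2=n\theta/\varepsilon^2$. Let $\Sigma$ be the gradient in $h$ of the logarithm of the joint density of $(h,W_T)$. Integration by parts gives $\E\ip{\hat h-h}{\Sigma}=n$.

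The vector $\Sigma$ is the sum of two orthogonal terms: the score of the prior, and $(a\sqrt n/\sigma)\,\E[\sum_tZ_t\mid h,W_T]$. Suppose that $V$ bounds the second moment of $\E[\sum_tZ_t\mid h,W_T]$, for every $h$ and every typical seed. Cauchy--Schwarz gives
\[
\E\|\hat h-h\|^2\ge\frac{n^2}{a^2nV/\sigma^2+n^2\theta/\varepsilon^2}=\frac{\varepsilon^2}{(1+\theta)^2V/(nT_0)+\theta}.
\]
Typical seeds have probability at least $1-\theta$, and the algorithm's mean squared error is at most $\varepsilon^2$. It follows that
\begin{equation}\label{eq:need}
V\ge\frac{1-2\theta}{(1+\theta)^2}\,nT_0\ge(1-4\theta)\,nT_0 .
\end{equation}

One valid choice is $V=nT$, so $T\ge(1-4\theta)T_0$. This proves the impossibility statement, and shows that $T$ is large when $C$ is. By Theorem~\ref{thm:info}, $V=(2+\theta)TH/\ln T$ is then also valid, so
\[
H\ge(1-5\theta)\,n\,\frac{T_0}{2T}\ln T .
\]
In particular $H>0$, so $N'\ge1$ and $H\le\ln(2N')$. Substituting the value of $N'$,
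\[
bn\ge n\log_2\frac R{10\rho}+(1-\zeta)\,n\,\frac{T_0}{2T}\log_2T-\log_2\frac{2(T+1)}\theta .
\]
Since $\rho=C_1\varepsilon$ and $T\le2^n$, this is the lower bound of Theorem~\ref{thm:main}. \qed

\medskip
The same argument with $\psi\equiv1$, $c=0$ and $W_t=s_t$ gives $b\ge(1-\zeta)\frac{T_0}{2T}\log_2T$ for the quadratics $\frac a2\|x-h\|^2$ with additive Gaussian noise.

\subsection{Convergence of the Algorithm}\label{app:upper}

\begin{lem}\label{lem:acc}
The output of $\textsc{Accumulate}(x,m)$ satisfies
\[
\E\hat g=\nabla f(x),\qquad \E\|\hat g\|^2\le\frac2p\|\nabla f(x)\|^2+\frac{(1+\theta)\sigma^2}{pm}.
\]
Every intermediate vector $z$ satisfies $\E\|z\|^2\le2\|\nabla f(x)\|^2+2\sigma^2$. Apart from $x$ and the exponent, the procedure stores at most $n+k\log_2(16\sqrt m/\theta)$ bits.
\end{lem}

\begin{proof}
Condition on $A$. Let $\mu=\nabla_Af(x)$ and $v_A=\E\|g_A(x)-\mu\|^2$. After $t$ steps the accumulator has mean $t\mu/m$; let $d_t$ be its total variance. A rounding adds variance at most $\theta^2\rho^2/(4m)\le\theta^2(\|z\|^2+\rho_0^2)/m$. Hence
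\[
d_t\le\Bigl(1+\frac{\theta^2}m\Bigr)\Bigl(d_{t-1}+\frac{v_A}{m^2}\Bigr)+\frac{\theta^2}m\bigl(\|\mu\|^2+\rho_0^2\bigr).
\]
So the variances of $z$ and $y$ never exceed $e^{\theta^2}(v_A/m+\theta^2\|\mu\|^2+\theta^2\rho_0^2)$. The moment bounds follow by averaging over $A$, since $\E_A\|\mu\|^2=p\|\nabla f(x)\|^2$, $\E_Av_A\le p\sigma^2$, and $e^{\theta^2}(1+\theta^2)\le1+\theta$.

The set $A$ takes $n$ bits. In units of its grid, $y$ is an integer vector of norm at most $2\sqrt{km}/\theta$, and there are at most $(16\sqrt m/\theta)^k$ of these.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\theta$ be small in terms of $\zeta$. Run \eqref{eq:iter} with
\begin{gather*}
k=\Bigl\lceil(1+\zeta)\frac{nT_0}T\Bigr\rceil,\qquad \eta=\frac{\theta p\alpha}{\beta^2},\qquad \gamma=(1-\theta)\alpha\eta,\\
J=\Bigl\lceil\frac1\gamma\ln\frac R{\theta\varepsilon}\Bigr\rceil,\qquad m_j=\bigl\lceil(1-\theta)T\gamma(1-\gamma)^{J-j}\bigr\rceil .
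\end{gather*}
Let $\delta$ be the largest number at most $\theta\varepsilon/(\kappa\sqrt n)$ for which $R/(\delta\sqrt n)$ is an integer. Since $1/p\le T/T_0$ and $T_0\ge C\ln(R/\varepsilon)$, we have $J\le\theta T$. So the number of steps is $\sum_jm_j\le(1-\theta)T+J\le T$.

First allow unbounded exponents, and let $e_j=\E\|x_j-x^\star\|^2$. Clipping does not increase the distance to $x^\star$, and at most $k$ coordinates need rounding. Strong convexity, smoothness and Lemma~\ref{lem:acc} give
\[
e_j\le\Bigl(1-2\alpha\eta+\frac{2\eta^2\beta^2}p\Bigr)e_{j-1}+\frac{(1+\theta)\eta^2\sigma^2}{pm_j}+\frac{k\delta^2}4 .
\]
The factor in parentheses equals $1-2\gamma\le(1-\gamma)^2$. Unrolling from $e_0\le R^2$,
\[
e_J\le\theta^2\varepsilon^2+\frac{(1+\theta)\eta^2\sigma^2}{(1-\theta)pT\gamma^2}+\frac{k\delta^2}{4\gamma}
\le\varepsilon^2\Bigl(\theta^2+\frac{1+\theta}{(1-\theta)^3(1+\zeta)}+\theta\Bigr).
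\]

To bound the exponent, stop and output $0$ if some intermediate vector has
\[
\|z\|^2>T\,(8\beta^2R^2+2\sigma^2)\,\frac{R^2}{\theta\varepsilon^2}.
\]
By Lemma~\ref{lem:acc} and Markov's inequality, this has probability at most $\theta\varepsilon^2/R^2$. It adds at most $\theta\varepsilon^2$ to the error, so the total is at most $\varepsilon^2$ for small $\theta$.

The exponent now takes $O(\log(TR/\varepsilon))=O(T)$ values, so it fits in $O(n)$ bits. The weights take $n(b_0+\log_2(\kappa/\theta)+O(1))$ bits. The accumulator takes $\frac k2\log_2T+O(n\log(1/\theta))$ bits. As $\log_2T\le n$, the sum is as claimed.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:nc}]
Run \eqref{eq:iter} without clipping, with $\theta=1/4$ and
\[
k=\Bigl\lceil n\min\Bigl\{1,\frac b{2\log_2\tau}\Bigr\}\Bigr\rceil,\quad\eta=\frac p{2\beta},\quad m_j=m=\lceil100\tau\rceil,\quad\delta=\frac\varepsilon{10\beta\sqrt n},\quad J=\Bigl\lceil\frac{400K}p\Bigr\rceil .
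\]
Smoothness and Lemma~\ref{lem:acc} give
\[
\E f(x_{j+1})\le\E f(x_j)-\frac\eta2\Bigl(\E\|\nabla f(x_j)\|^2-\frac{\sigma^2}m-\frac{\beta^2n\delta^2}2\Bigr).
\]
Hence $\frac1J\sum_{j<J}\E\|\nabla f(x_j)\|^2\le\varepsilon^2/40$. Stopping at a uniformly random $j<J$, chosen by the seed, succeeds with probability at least $39/40$. The number of steps is at most $Jm=O(K\tau/p)$.

Each iterate is the sum of a drift and a martingale. The drift has expected total length at most $\eta J\varepsilon=O(K\varepsilon/\beta)$, and the martingale has total variance $O(K\varepsilon^2/\beta^2)$. By the inequalities of Markov and Doob, with probability at least $0.9$ all iterates have norm $O(K\varepsilon/\beta)$ and all intermediate vectors have $\|z\|^2=O(Jm\sigma^2)$. Abort if either bound fails. Then the weights take $n(\log_2K+O(1))$ bits. The accumulator and its exponent take $n(b/4+O(1))$ bits. The total is at most $bn$, because $b\ge2\log_2K$ and $K$ is large.
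\end{proof}

\subsection{The Lower Bound for Non-Convex Losses}\label{app:nc}

We first work in normalized units, with a chain of $L$ links and noise level $\sigma$. Both $L$ and $\sigma$ exceed a large absolute constant, and $n$ exceeds a large fixed power of $L\sigma$. All implied constants are absolute.

\paragraph{The loss.}
Fix three smooth functions on $\R$:
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$;
\item $\phi\ge0$ is supported in $[-2,2]$, is nondecreasing on $(-\infty,1]$, and has $\phi'\ge2$ on $[-1,1]$;
\item $w$ is supported in $[1/2,4]$, is nonincreasing on $(-\infty,3]$, and has $w'\le-4-\max|\phi'|$ on $[1,3]$.
\end{itemize}
These conditions imply
\begin{equation}\label{eq:slope}
t+w'(t)-\phi'(t)\le-1\qquad\text{for all }t\le3 .
\end{equation}
Let $U$ have independent columns $u_1,\dots,u_L\sim N(0,I_n/n)$, and write $y=U^\top x$. For $j\le L$ and a large absolute constant $\Lambda$, define
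\begin{align*}
\Theta_i(y)&=\chi\Bigl(2\sum_{l<i}\chi(y_l-1)^2\Bigr),\qquad S_j(y)=\sum_{i\le j}\Theta_i(y)\,\phi(y_i),\\
r_j(x)&=\|x\|^2+\sum_{i\le j}\bigl(2y_iw'(y_i)+w'(y_i)^2\bigr),\\
F_j(x)&=\frac{\|x\|^2}2+\chi\Bigl(\frac{\|x\|^2}{\Lambda^2L}\Bigr)\Bigl[\sum_{i\le j}w(y_i)-\chi\Bigl(\frac{r_j(x)}{\Lambda^2}\Bigr)S_j(y)\Bigr].
\end{align*}
The loss is $F=F_L$, and the oracle returns $\nabla F(x)+\sigma Z/\sqrt n$ with $Z\sim N(0,I_n)$. The factor $\chi(r_j/\Lambda^2)$ prevents an algorithm from exposing the next link by scaling up a poor estimate of the current one.

Call $U$ \emph{regular} if $\|U^\top U-I\|\le L^{-2}$. This holds with probability at least $0.99$. For regular $U$,
\begin{equation}\label{eq:z}
\bigl|\,r_j(x)-\|z_j\|^2\bigr|\le1,\qquad\text{where } z_j=x+\sum_{i\le j}w'(y_i)u_i .
\end{equation}

\begin{lem}\label{lem:chain}
If $U$ is regular, then $F$ is $O(1)$-smooth and $F(0)-\inf F=O(L)$. Moreover, $\|\nabla F(x)\|\ge1/2$ whenever $\|x\|\ge\Lambda\sqrt L$ or $y_L<3$.
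\end{lem}

\begin{proof}
We drop the subscript $L$. The implied constants in this proof do not depend on $\Lambda\ge1$.

The $i$-th term of $S$ vanishes unless $y_l>2$ for all $l<i$ and $y_i<2$. These regions are disjoint. On the support of $\Theta_i$ we have $\sum_{l<i}\chi(y_l-1)^2\le1$, so the gradient and the Hessian of this sum have norm $O(1)$. Hence $S$ and its first two derivatives have norm $O(1)$.

Next, $\|\nabla^2r\|=O(1)$, and
\[
\nabla r=2z+2U\,\mathrm{diag}(w''(y))\,(y+w'(y)),\qquad y+w'(y)=U^\top z-(U^\top U-I)w'(y).
\]
So $\|\nabla r\|=O(\|z\|+1)$. By \eqref{eq:z}, the product $\chi(r/\Lambda^2)S$ and its first two derivatives have norm $O(1)$. The bracket in the definition of $F$ therefore has value $O(L)$, gradient $O(\sqrt L)$ and Hessian $O(1)$. The outer cutoff varies on the scale $\Lambda\sqrt L$, so it preserves these three bounds. This proves the first two claims.

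If $\|x\|\ge\Lambda\sqrt L$, then $\|\nabla F\|\ge(\Lambda-O(1))\sqrt L\ge1$. If $\|x\|<\Lambda\sqrt L$ and $r(x)\ge\Lambda^2$, then $\|\nabla F\|\ge\|z\|-O(1)\ge1$. In the remaining case both cutoffs equal $1$ near $x$, and
\[
\nabla F=x+U\bigl(w'(y)-\nabla S(y)\bigr).
\]
Let $j$ be the first index with $y_j<3$. Then $\Theta_j(y)=1$. Every $\Theta_i$ is nondecreasing in $y_j$ and $\phi\ge0$, so $\partial_jS\ge\phi'(y_j)$. By \eqref{eq:slope} and regularity, $\ip{\nabla F}{u_j}\le-1+O(L^{-3/2})$, which gives $\|\nabla F\|\ge1/2$.
\end{proof}

\paragraph{One link.}
Call $x$ \emph{$j$-open} if $y_j\ge2$ and $r_j(x)\le2\Lambda^2$. For a small absolute constant $c_0$, let
\[
m=\Bigl\lfloor c_0\,\sigma^2\max\Bigl\{1,\frac{\ln\sigma}b\Bigr\}\Bigr\rfloor .
\]

\begin{lem}\label{lem:link}
Fix $u_1,\dots,u_{j-1}$. Start a deterministic algorithm with $b$ bits per weight from a fixed state, and give it noisy gradients of $F_j$. The probability that $U$ is regular and one of the first $m$ queries is $j$-open is at most $0.01$.
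\end{lem}

\begin{proof}
We may assume that the matrix $(u_1,\dots,u_{j-1})$ has norm at most $2$, since otherwise $U$ is not regular. Write $u=u_j$, and let $v$ be the component of a query $x$ orthogonal to $u_1,\dots,u_{j-1}$. Suppose that $U$ is regular and $x$ is $j$-open. Then \eqref{eq:z} gives $\|z_j\|=O(1)$. Hence $\|x\|=O(\sqrt L)$, and $\|v\|\le D$ for an absolute constant $D$. The projection of $u$ onto the earlier columns has norm $O(L^{-2})$, so $\ip vu\ge3/2$.

We add a stopping test. At step $t$, let $v_t$ be this component if its norm is at most $D$, and $0$ otherwise. Observe $\ip{v_t}u+\gamma N_t$, where $N_t$ is a fresh standard Gaussian and $\gamma=10^{-3}/\sqrt m$. If the observation is at least $1$, freeze the process, and remember $t$ and the current state. This process has at most $(m+1)2^{bn}$ states.

Let $\hat v=v_t$ if the process freezes at step $t\le m$, and $\hat v=0$ otherwise. Then
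\[
\ip{\hat v}u\ge\mathbf 1_{\text{freeze}}-\max_t|\gamma N_t|,\qquad \E\max_t|\gamma N_t|\le10^{-3}.
\]
The event in the lemma forces a freeze unless $\max_t|\gamma N_t|>1/2$. So its probability is at most $\E\ip{\hat v}u+0.003$.

Gaussian integration by parts in $u$ gives $\E\ip{\hat v}u=\frac1n\E\ip{\hat v}\Sigma$, where $\Sigma$ is the gradient in $u$ of the log-likelihood of all observations. The function $F_j$ depends on $u$ only through $y_j=\ip xu$. So the Jacobian of $\nabla F_j(x_t)$ with respect to $u$ has the form $a_tI+q_tx_t^\top$, where $a_t$ is the partial derivative of $F_j$ in $y_j$. From the definition of $F_j$ and the bounds on $S_j$, we have $|a_t|=O(1)$ and $\|q_t\|=O(\sqrt L\,(1+\|u\|))$. Both vanish unless $\|x_t\|=O(\sqrt L)$. Thus, omitting the terms after a freeze,
\[
\Sigma=\frac{\sqrt n}\sigma\sum_ta_tZ_t+\frac{\sqrt n}\sigma\sum_t\ip{q_t}{Z_t}\,x_t+\frac1\gamma\sum_tN_tv_t .
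\]

For fixed $u$, the coefficient $a_t$ is a function of the time and the previous state. So Theorem~\ref{thm:info} applies to a constant multiple of $a_tZ_t$. Together with the trivial bound $O(mn)$, it shows that the conditional expectation of $\sum_ta_tZ_t$, given $u$ and the final state, has second moment $O(mn\min\{1,b/\ln m\})$. The other two sums are martingales, with second moments $O(mL^2)$ and $O(m)$. Since $\hat v$ is a function of the final state and $\|\hat v\|\le D$,
\[
\E\ip{\hat v}u=O\Biggl(\frac1\sigma\sqrt{m\min\Bigl\{1,\frac b{\ln m}\Bigr\}}+\frac{L\sqrt m}{\sigma\sqrt n}+\frac mn\Biggr).
\]
As $\sigma$ is large, $m\ge\sigma$, and the first term is $O(\sqrt{c_0})$. The other two are small because $n$ is large. The total is at most $0.007$ for small $c_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:nc}]
Fix the seed, and suppose $T\le(L-1)m/2$. Consider an \emph{idealized run} with a stage index $j$, initially $1$. On a query $x$, increase $j$ by one if $j<L$ and $x$ is $j$-open. Then answer with a noisy gradient of $F_j$.

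A query or output produced while the index is below $i$ is computed without using $u_i$. By Gaussian tails and a union bound, with probability at least $0.99$ every such point $x$ with $\|x\|\le2\Lambda\sqrt L$ has $y_i<1/2$, for all $i$.

On this event the idealized and true runs coincide. To see this, let $x$ be answered with $F_j$, where $j<L$. If $\|x\|>2\Lambda\sqrt L$, both gradients equal $x$. Otherwise $y_i<1/2$ for all $i>j$. Also, $x$ is not $j$-open: either it failed the test, or the index has just increased and $y_j<1/2$. Near $x$, the terms $w(y_i)$ with $i>j$ vanish, and $r_L=r_j$. The terms of $S_L$ with $i\ge j+2$ vanish because $y_{j+1}<2$. Term $j+1$ contributes nothing because $y_j<2$ or $r_j>2\Lambda^2$. So $F=F_j$ near $x$.

Call a stage \emph{short} if it ends after answering fewer than $m$ queries. Conditioned on the history at the start of stage $j$, the vector $u_j$ has its original distribution. So Lemma~\ref{lem:link} shows that, with probability at most $0.01$, stage $j$ is short and $U$ is regular. To reach index $L$ within $T$ steps, at least half of the first $L-1$ stages must be short. By Markov's inequality, this happens with regular $U$ with probability at most $0.02$.

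Hence, with probability at least $0.96$, the matrix $U$ is regular and the true output has $\|\hat x\|>2\Lambda\sqrt L$ or $y_L<1/2$. Lemma~\ref{lem:chain} then gives $\|\nabla F(\hat x)\|\ge1/2$. Averaging over the seed, there is a regular $U$ for which this has probability at least $0.96$.

It remains to restore the units. Let $C_2$ be such that $F$ is $C_2$-smooth and $F(0)-\inf F\le C_2L$. Put
\[
\lambda=\frac{4C_2\varepsilon}\beta,\qquad f(x)=4\varepsilon\lambda\,F(x/\lambda),\qquad L=\Bigl\lfloor\frac K{16C_2^2}\Bigr\rfloor,
\]
and take the normalized noise level to be $\sqrt\tau/4$. Then $f$ is $\beta$-smooth, $f(0)-\inf f\le\Delta$, and the rescaled oracle has variance $\tau\varepsilon^2$. An output with $\|\nabla F\|\ge1/2$ has $\|\nabla f\|\ge2\varepsilon$. A successful algorithm therefore needs more than $(L-1)m/2=\Omega(K\tau\max\{1,(\log_2\tau)/b\})$ steps.
\end{proof}

\end{document}
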